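\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{Certification of Unseen Target Mass in Transport MCMC\\
via the Largest Importance Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

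\begin{document}
\maketitle

\begin{abstract}
A transport sampler is usually judged by the importance weights of its own
proposals. In general these weights say nothing about regions that the flow
never visits, and existing certificates either cover the space at exponential
cost or control only proposal mass. We prove that for log-concave targets the
weights are enough. Let $Q_n$ be the largest of $n$ weights divided by their
sum. With probability $1-\delta$, the target mass on which the weight exceeds
every observed value is at most $7K\log(5/\delta)\,Q_n\log n$. The factor $K$
depends on the proposal alone. It equals $130$ for every Gaussian proposal in
every dimension. For spectrally normalized RealNVP it is computed by
backpropagation at the sampled points, and at fixed depth with bounded shifts
it is polylogarithmic in the dimension, whatever the weight matrices. The same
draws certify a spectral gap on a set of high \emph{target} mass, a total
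variation bound for the unrestricted chain, and a two-sided interval for the
normalising constant. No target samples, gradients, smoothness or conditioning
bounds are needed. The condition $KQ_n\log n\lesssim1$ is sharp up to a
universal constant. The proof rests on a dimension-free inequality for the
level sets of a likelihood ratio.
\end{abstract}

\section{Introduction}

Transport MCMC fits a normalizing flow with density $q$ to a target
$\pi=e^{-U}/Z$ on $\R^d$ and uses $q$ as an independence proposal
\citep{Parno,Gabrie}. Its behaviour is determined by the weight $w=e^{-U}/q$.
The usual check is to draw from $q$ and see whether the weights are of similar
size. The weakness of this check is well known. If $q$ reproduces one part of
$\pi$ and misses the rest, the observed weights are constant while the sampler
is wrong; see \citet{Xu} for a recent account.

\citet{HuA} turns the check into a certificate by adding a covering correction
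to the observed oscillation of $\log w$. This needs exact target samples, the
value of $Z$, a uniform bound on $\nabla\log w$, and a sample size exponential
in $d$. Rigorous results are reported for $d=2$ and $d=5$, and the bound is
vacuous on a logistic regression and on a stiff shear-building posterior.
\citet{HuB} avoids covering by restricting the chain to a core of large
\emph{proposal} mass, and leaves the target mass of that core as an open
problem. The same difficulty is central to importance sampling.
\citet{CD} propose the diagnostic
\begin{equation}\label{eq:Q}
Q_n=\frac{\max_{i\le n}w(X_i)}{\sum_{i\le n}w(X_i)},\qquad
X_1,\dots,X_n\overset{\mathrm{iid}}{\sim}q .
\end{equation}
They show that it must be small if importance sampling has converged, and ask
for conditions under which smallness is sufficient.

We answer both questions for all log-concave targets. Such a target cannot
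keep mass out of sight of a regular proposal, however large the dimension.

\paragraph{Contribution 1: From proposal mass to target mass.}
For a threshold $\lambda$, put $\gamma(\lambda)=\E_q\min(w/\lambda,1)$. This is
a rate at which the chain forgets a starting point of weight at most
$\lambda$. Theorem~\ref{thm:main} shows that
\[
q(w>\lambda)\le\eta\le1/e
\quad\Longrightarrow\quad
\gamma(\lambda)\,\pi(w>\lambda)\le K\,\eta\log(1/\eta).
\]
Here $K$ is explicit and measures the regularity of $q$. No parameter of the
target appears.

\paragraph{Contribution 2: A certificate from proposal draws alone.}
Theorem~\ref{thm:cert} gives finite-sample bounds on the target mass of the
core, its spectral gap, the distance of the unrestricted chain from $\pi$, and
$Z$. Its only access to the target is the list of $n$ weights.

\paragraph{Contribution 3: What spectral normalization buys.}
The regularity we need is a condition at single points. For spectrally
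normalized RealNVP, one forward and one backward pass verify it
(Theorem~\ref{thm:flow}). At fixed depth and with bounded shifts, a good flow
is therefore certified from $\mathrm{polylog}(d)$ draws
(Corollary~\ref{cor:polylog}). Without a proposal, estimating $Z$ takes
$d^{1-o(1)}$ queries even for well-conditioned targets \citep{GeLeeLu}.

\paragraph{Contribution 4: Sharpness.}
Neither $K$ nor $\log n$ can be removed from the condition
$KQ_n\log n\lesssim1$ (Proposition~\ref{prop:sharp}). Nor can the core be
replaced by a highest-density set, on which certifying a gap takes
exponentially many queries (Proposition~\ref{prop:hpd}).

\begin{table}[ht]
\centering
\caption{Certificates for the independence sampler. The last row assumes a
log-concave target and a flow as in Corollary~\ref{cor:polylog}.}
\medskip\small
\begin{tabular}{@{}llll@{}}
\toprule
Certificate & Required of the target & Mass certified & Draws needed\\
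\midrule
Covering \citep{HuA} & samples, $Z$, bound on $\nabla\log w$ & target & exponential in $d$\\
Quantile core \citep{HuB} & values of $U$ & proposal & free of $d$\\
Theorem~\ref{thm:cert} & values of $U$ & target & $\mathrm{polylog}(d)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:bg} collects known facts. Section~\ref{sec:flow} defines
regular points and verifies regularity for RealNVP. Section~\ref{sec:hpd}
rules out highest-density sets. Section~\ref{sec:main} proves the main theorem
and derives the certificate. Section~\ref{sec:sharp} proves sharpness, and
Section~\ref{sec:disc} discusses limitations.

\section{Background}\label{sec:bg}

\subsection{The independence sampler}

Let $\varphi_s$ be the density of $N(0,sI_d)$, let $\varphi=\varphi_1$, and let
$\xi$ denote an independent standard Gaussian vector. A flow is a $C^2$
diffeomorphism $T$ of $\R^d$, with density $q=\varphi(T)\,|\det DT|$. The
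potential $U$ may take the value $+\infty$. From $x$, the kernel $P$ proposes
$x'\sim q$ and accepts with probability $\min(1,w(x')/w(x))$.

Suppose target and proposal are both conditioned on a set $\cC$. The spectral
gap of the resulting chain is \citep{Liu,MT,Wang}
\begin{equation}\label{eq:gap}
\mathrm{gap}(\cC)=\frac{\E_q[w\mid\cC]}{\operatorname{ess\,sup}_{\cC}w}.
\end{equation}
We use \eqref{eq:gap} instead of the expression $2/(1+e^{\osc(\log w)})$ of
\citet{HuA,HuB}, which is not a valid lower bound. A weight equal to $W>1$ on a
very small set and to $1$ elsewhere has gap close to $1/W<2/(1+W)$.

The unrestricted chain is handled by a standard coupling; see \citet{DJKW}.

\begin{lemma}[Unrestricted chain]\label{lem:tv}
If $0<w(x)\le\lambda$, then
$\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\le\pi(w>\lambda)+(1-\gamma(\lambda))^t$.
\end{lemma}

\begin{proof}
Run a second chain from $\pi$ with the same proposals $x'$ and the same
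uniform variables $u$. Suppose both current weights are at most $\lambda$. If
$u\le w(x')/\lambda$, which has probability $\gamma(\lambda)$, both chains
accept and coalesce. Otherwise $w(x')<\lambda$, so both weights stay at most
$\lambda$.
\end{proof}

\subsection{Log-concavity}

A density is \emph{$\mu$-strongly log-concave} if $U-\frac\mu2|x|^2$ is convex.
Its covariance is then at most $I_d/\mu$ \citep{BL}. Convolution preserves
log-concavity. If $u$ is $1$-Lipschitz, then
$\Pr(|u(\xi)-\E u(\xi)|>r)\le2e^{-r^2/2}$. We also use needle decomposition.

\begin{theorem}[{\citealp[Theorems 1.2 and 1.5]{Klartag}}]\label{thm:needle}
Let $\nu$ be a log-concave probability measure on $\R^d$ with a smooth positive
density, and let $f$ be bounded with $\int f\,d\nu=0$. There is a
$1$-Lipschitz function $u$ and a representation of $\nu$ as a mixture of
probability measures, called needles, with the following properties. The
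function $f$ has mean zero on almost every needle. Almost every needle is
either a point mass or has a log-concave density on an interval of a line,
along which $u$ is an arclength parameter.
\end{theorem}

\subsection{Gaussian observations}

For $s>0$ put $\pi_s=\pi*\varphi_s$ and
$\pi^y(x)=\pi(x)\varphi_s(y-x)/\pi_s(y)$. Thus $\pi^y$ is the law of $X\sim\pi$
given $X+\sqrt s\,\xi=y$. The \emph{leakage} of a set $S$ is
\[
\varepsilon_s(S)=\int\pi^y(S)\,\pi^y(S^c)\,\pi_s(y)\,dy .
\]
This is the stationary flow of the proximal sampler across the cut. That
sampler appears only in our proofs and is never run.

If $\pi$ has Poincar\'e constant $C_P$, then
$\Var_{\pi_s}(\pi^y(S))\le\pi(S)\pi(S^c)/(1+s/C_P)$ \citep{CCSW,KO}. By the law
of total variance,
\begin{equation}\label{eq:poinc}
\pi(S)\pi(S^c)\le(1+C_P/s)\,\varepsilon_s(S).
\end{equation}

\section{Pointwise Regularity of Spectrally Normalized RealNVP}\label{sec:flow}

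\begin{definition}[Regular point]\label{def:reg}
Let $\beta,\sigma>0$. A point $x$ is \emph{$(\beta,\sigma)$-regular} if, for
all $x'\in\R^d$,
\begin{align}
\log q(x')&\ge\log q(x)+\nabla\log q(x)\cdot(x'-x)-\tfrac\beta2|x'-x|^2,
\label{eq:reg1}\\
|x'-x|&\le\sigma\,|T(x')-T(x)|.\label{eq:reg2}
\end{align}
\end{definition}

The definition does not involve the target. For $q=\varphi$, every point is
$(1,1)$-regular.

\subsection{Architecture}

We take the architecture of \citet{HuA}, which combines \citet{Dinh} and
\citet{Miyato}. The map $T$ is a composition of $L$ layers
\[
(x_A,x_B)\mapsto\bigl(x_A,\;x_B\odot e^{s(x_A)}+t(x_A)\bigr),\qquad
s=c\tanh(\hat s),\quad 0\le c\le1,
\]
with arbitrary masks. The networks $\hat s$ and $t$ have at most $H$ hidden
tanh layers, and every weight matrix has operator norm at most $1$.

The computation of $\log q$ has two kinds of nonlinear scalar \emph{units}:
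tanh units, including those that clip $s$, and product units
$(y,s)\mapsto ye^s$. Let $N$ be their total number. For $\theta\in\R^N$, let
$\cL(x,\theta)$ be the value computed in place of $\log q(x)$ when $\theta_j$
is added to the output of unit $j$. The modified network is again a coupling
flow, so
\begin{equation}\label{eq:normal}
\int e^{\cL(x,\theta)}\,dx=1\qquad\text{for every }\theta .
\end{equation}

Let $x=x^{(0)},\dots,x^{(L)}=T(x)$ be the intermediate states, and define
\begin{gather*}
B(x)=\max\bigl(1,\max_l\|x^{(l)}\|_\infty\bigr),\qquad
M(x)=\|\nabla_\theta\cL(x,0)\|_\infty,\\
\Lambda_B=\bigl(e^{2c}(3+cB)\bigr)^L,\qquad
C_B=2L(H+5B)\,\Lambda_B^2 .
\end{gather*}
A forward pass gives $B(x)$, and a backward pass gives $M(x)$.

\subsection{Regularity bound}

\begin{theorem}[Regularity by backpropagation]\label{thm:flow}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Every point $x$ is $(\beta(x),\sigma(x))$-regular, where
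\[
\sigma(x)=\Lambda_{B(x)},\qquad
\beta(x)=\Lambda_{B(x)}^2+C_{B(x)}M(x).
\]
\item Suppose $\|t\|_\infty\le b$ everywhere, in every layer. For
$\zeta\in(0,1)$ put $B=e^{cL}\bigl(\sqrt{2\log(2d/\zeta)}+Lb\bigr)$. With
$q$-probability at least $1-2\zeta$,
\[
\sigma(x)\le\Lambda_B,\qquad \beta(x)\le3\,C_B^2\log(3N/\zeta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We compare the run $(x,0)$ with a run $(x',\theta)$ in two cases:
\begin{enumerate}[label=(\alph*),nosep]
\item $\theta=0$, and we put $\epsilon=|x'-x|$;
\item $x'=x$ and $\theta=\pm\epsilon e_j$ with $\epsilon\le1$.
\end{enumerate}
Primes mark the second run, and $\Delta$ marks differences between the runs. In
Steps 1--3, $B=B(x)$ and $\Lambda_0=e^{2c}(3+cB)$.

\medskip\noindent\textbf{Step 1 (Increments).}
Consider an unperturbed layer with input $p$ and output $y$. Then
$|\Delta s|\le c|\Delta p_A|$, $|\Delta t|\le|\Delta p_A|$, and
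\[
\Delta y_B=e^{s'}\odot\Delta p_B+p_B\odot(e^{s'}-e^{s})+\Delta t .
\]
The vector $p_B$ belongs to the first run, so its entries are bounded by $B$.
Hence $|\Delta y|\le(2+e^c+ce^cB)|\Delta p|$. Solving for $\Delta p_B$ gives
$|\Delta p|\le(1+2e^c+ce^{2c}B)|\Delta y|$. Both factors are at most
$\Lambda_0$, which proves \eqref{eq:reg2}.

In the perturbed layer of case (b), $\|s'\|_\infty\le2c$, so
$|\Delta y|\le(1+ce^{2c}B)\epsilon\le\Lambda_0\epsilon$. In both cases,
therefore, $|\Delta x^{(l)}|\le\Lambda_B\epsilon$ for every $l$.

\medskip\noindent\textbf{Step 2 (An exact expansion).}
Let $r_j$ be the first-order Taylor remainder of unit $j$, expanded at its
input in the first run and evaluated at its input in the second. The change in
the output of unit $j$ is its linearised change plus $\theta_j+r_j$. All other
operations that produce $T$ and $\log|\det DT|$ are affine. So the true
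increments solve the linearised network with $\theta+r$ in place of $\theta$.
Since $\log q=-\frac12|T|^2+\log|\det DT|+\text{const}$,
\begin{equation}\label{eq:expand}
\cL(x',\theta)-\cL(x,0)=\nabla\log q(x)\cdot(x'-x)
+\nabla_\theta\cL(x,0)\cdot(\theta+r)-\tfrac12|\Delta x^{(L)}|^2 .
\end{equation}

\medskip\noindent\textbf{Step 3 (Remainders).}
Put $D=\Lambda_B\epsilon$. A coupling layer has at most $2H+1$ layers of tanh
units. The input increment of each has norm at most $D$, and $|\tanh''|\le1$.
Their remainders sum in absolute value to at most $(H+\frac12)D^2$.

A product unit has remainder
$\Delta y\,(e^{s'}-e^s)+y\,(e^{s'}-e^s-e^s\Delta s)$. These sum to at most
$e(1+B/2)D^2$ in an unperturbed layer, and to at most $e^2BD^2/2$ in the
perturbed one. Hence $\|r\|_1\le L(H+5B)D^2=C_B\epsilon^2/2$, and
\eqref{eq:expand} gives
\begin{equation}\label{eq:lower}
\cL(x',\theta)\ge\log q(x)+\nabla\log q(x)\cdot(x'-x)
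+\nabla_\theta\cL(x,0)\cdot\theta-\tfrac12\beta(x)\epsilon^2 .
\end{equation}
Case (a) is \eqref{eq:reg1}, and (i) follows.

\medskip\noindent\textbf{Step 4 (The gradients bound themselves).}
Now let $B$ be as in (ii). Under $q$ the vector $x^{(L)}$ is standard Gaussian,
and $\|x^{(l-1)}\|_\infty\le e^c(\|x^{(l)}\|_\infty+b)$. So $B(x)\le B$ with
probability at least $1-\zeta$.

On this event, apply case (b) of \eqref{eq:lower} with $\epsilon=1/C_B$,
choosing the index and sign that attain $M(x)$. As $C_B\ge10\Lambda_B^2$,
\[
\sum_{j,\pm}e^{\cL(x,\pm\epsilon e_j)}
\ge q(x)\exp\Bigl(\frac{M(x)}{2C_B}-\frac1{200}\Bigr).
\]
Integrating and using \eqref{eq:normal} gives
$\E_q\bigl[e^{M/(2C_B)};\,B(x)\le B\bigr]\le3N$. By Markov's inequality,
$M(x)\le2C_B\log(3N/\zeta)$ outside a further event of probability $\zeta$.
This proves (ii).
\end{proof}

\begin{remark}[Relation to the per-layer bound]
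Step 1 is the per-layer estimate of \citet{HuA}. We observe that it needs the
size of the state at only one of the two points, and only in the maximum norm.
Step 4 removes the factor $\sqrt d$ that a direct bound on $M$ would contain.
\end{remark}

\section{Why Highest-Density Sets Cannot Be Certified}\label{sec:hpd}

\citet{HuA} seeks a gap on the highest-density set $\cK=\{U\le u_\alpha\}$ of
mass $1-\alpha$. \citet{HuB} proves a covering lower bound for Lipschitz
log-weights. The obstruction survives strong log-concavity.

\begin{proposition}[Highest-density barrier]\label{prop:hpd}
Let $q=\varphi$, let $\alpha\le1/2$, and let $d$ be large. Suppose a procedure
queries $U$ and its derivatives at $n$ adaptively chosen points, and outputs
$\gamma^*\le\mathrm{gap}(\cK)$ with probability at least $0.95$ for every
$\frac12$-strongly log-concave target. If it outputs $\gamma^*>2e^{-d/400}$
with probability at least $1/2$ when $U=|x|^2/2$, then
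$n\ge0.45\cdot5^{d-1}$.
\end{proposition}

\begin{proof}
Let $r=\sqrt d/10$, and let $x_0$ be uniform on the sphere of radius
$\sqrt d/2$. Put $h=\frac14(r-|x-x_0|)_+^2$ and $U=\frac12|x|^2-h$. The
function $\frac14|x-x_0|^2-h$ is convex and increasing in $|x-x_0|$, so the
target is $\frac12$-strongly log-concave.

The support of $h$ has Gaussian mass at most $(e/100)^{d/2}$, and
$\max h=d/400$. Thus $\E_q[e^h-1]=o(1)$ and $q(\cK)\ge1/3$. In particular $\cK$
contains a point with $|x|^2\ge d/2$, so $u_\alpha\ge d/4$ and $\cK$ contains
the support of $h$. By \eqref{eq:gap}, $\mathrm{gap}(\cK)\le2e^{-d/400}$.

A fixed point lies within distance $r$ of $x_0$ with probability at most
$5^{-(d-1)}$. So the runs on $U$ and on $|x|^2/2$ coincide except with
probability $n5^{-(d-1)}$, and this must be at least $0.45$.
\end{proof}

The bump has negligible target mass and does no harm to the sampler. We
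therefore certify a sublevel set of the weight, and must show that this set
carries the target.

\section{Target Mass from Proposal Draws}\label{sec:main}

\subsection{Setup and notation}

\begin{assumption}[Target]\label{asm:target}
One of the following holds, and $K=K(\beta,\sigma)$ is defined accordingly.
\begin{enumerate}[label=(\alph*),nosep]
\item $\pi$ is log-concave, and $K=26\,(\sigma\sqrt\beta+4)$.
\item $\pi$ is $\mu$-strongly log-concave, and $K=3+\sqrt{2\beta/\mu}$.
\item $U+\frac\rho2|x|^2$ is convex, $\pi$ has Poincar\'e constant at most
$C_P$, and $K=5+8\,C_P\max(\beta,\rho)$.
\end{enumerate}
\end{assumption}

Case (a) is the main one. Case (b) has smaller constants, and case (c) admits
targets that are not log-concave. For $k\ge0$ and $\eta\in[0,1]$ put
\[
\Theta_k(\eta)=\eta\Bigl(2\log\tfrac1\eta+\sqrt{2k\log\tfrac1\eta}\Bigr),
\qquad\Theta_k(0)=0 .
\]
This function increases on $[0,1/e]$. It is concave, because
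$\eta\sqrt{\log(1/\eta)}$ is a geometric mean of two concave functions. We
write $g(\cA)=\int_\cA g$.

The idea of the proof is as follows. On the boundary of $\{\pi>\lambda q\}$ the
two densities are proportional. Any motion that carries target mass across this
boundary therefore carries proposal mass across it, in the ratio $\lambda:1$.
Log-concavity supplies a cheap motion with large target flux. Regularity of $q$
prevents a cheap motion from having large flux into a set of small proposal
mass. We build the motion on Brownian path space, where adaptedness makes the
Jacobian explicit and free of dimension.

\subsection{Flux lemma}

In this subsection $(X_t)_{0\le t\le1}$ is a standard Brownian motion in $\R^d$
under a measure $\mathbb W$, with expectation $\E$. For a bounded progressively
measurable process $\dot J_t$, write
\[
J=\int_0^1\dot J_t\,dt,\qquad I=\int_0^1\dot J_t\cdot dX_t,\qquad
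\mathcal E=\int_0^1|\dot J_t|^2dt .
\]
By Girsanov's theorem, for every $\tau\in\R$ and every measurable $F\ge0$,
\begin{equation}\label{eq:girs}
\E\bigl[F(X_1+\tau J)\,e^{-\tau I-\tau^2\mathcal E/2}\bigr]=\E F(X_1).
\end{equation}

\begin{lemma}[An adapted motion]\label{lem:motion}
Let $\pi=e^{-V}\varphi$ be a probability density, where $V$ is smooth and
convex and its derivatives of each positive order are bounded. Let
$f\in C_c^\infty(\R^d)$ take values in $[0,1]$, and put $\bar f=f-\E_\pi f$.
There is a bounded progressively measurable $\dot J$ such that, almost surely,
\[
I+\nabla V(X_1)\cdot J=\bar f(X_1)\qquad\text{and}\qquad|J|\le1,
\]
and such that $\E\bigl[e^{-V(X_1)}\mathcal E\bigr]\le\Var_\pi f$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Construction).}
Put
\[
p_t=e^{-V}*\varphi_{1-t},\qquad u_t=\nabla\log p_t,\qquad
f_t=\frac{(fe^{-V})*\varphi_{1-t}}{p_t}.
\]
The functions $u_t$, $f_t$ and their spatial derivatives are polynomials in
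weighted averages of $f$ and of derivatives of $f$ and $V$. So each is bounded
uniformly in $(t,x)$. Since $p_t$ is log-concave, $\nabla u_t\preceq0$.

Under the equivalent measure $\mathbb P=e^{-V(X_1)}\mathbb W$ we have
$X_1\sim\pi$ and $dX_t=u_t\,dt+dW_t$, where $W$ is a Brownian motion. Here and
below, functions are evaluated at $X_t$. The backward heat equation and It\^o's
formula give
\[
du_t=\nabla u_t\,dW_t,\qquad df_t=\nabla f_t\cdot dW_t .
\]
Define $J_t$ by the linear equation
\[
J_0=0,\qquad\dot J_t=\nabla u_t\,J_t+\nabla f_t .
\]
Then $\dot J$ is bounded. Since $\nabla u_t$ is symmetric,
\[
\dot J_t\cdot dX_t-d(u_t\cdot J_t)
=(\dot J_t-\nabla u_tJ_t)\cdot dW_t=df_t .
\]
Integrate, using $u_1=-\nabla V$, $f_1=f$ and $f_0(0)=\E_\pi f$. This gives the
identity.

\medskip\noindent\textbf{Step 2 (Displacement).}
We have $\nabla f_t(x)=\Cov(f(Y),Y)/(1-t)$, where $Y$ has density proportional
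to $e^{-V(y)}\varphi_{1-t}(y-x)$. The covariance of $Y$ is at most $(1-t)I_d$,
and $\Var f(Y)\le1/4$. So $|\nabla f_t|\le1/(2\sqrt{1-t})$. As
$\nabla u_t\preceq0$, we get $|J|\le\int_0^1|\nabla f_t|\,dt\le1$.

\medskip\noindent\textbf{Step 3 (Energy).}
Apply \eqref{eq:girs} to $F=e^{-V}$. Convexity of $V$ and Step 1 give
\[
1\le\E_{\mathbb P}\exp\bigl(-\tau\bar f(X_1)-\tau^2\mathcal E/2\bigr)
=1+\frac{\tau^2}2\bigl(\Var_\pi f-\E_{\mathbb P}\mathcal E\bigr)+O(|\tau|^3).
\]
The expansion is valid because $\bar f$ and $\mathcal E$ are bounded. Let
$\tau\to0$.
\end{proof}

\begin{lemma}[Flux across a level set]\label{lem:flux}
Let $\pi$ be $\mu$-strongly log-concave, and let $k\ge0$. Let
$g:\R^d\to(0,\infty)$ satisfy $\int g\le1$, with
$\log g+\frac{(1+k)\mu}2|x|^2$ convex. For every $\lambda>0$, the set
$\cA=\{\pi>\lambda g\}$ satisfies
\begin{equation}\label{eq:flux}
\pi(\cA)\,\pi(\cA^c)\le\lambda\,\Theta_k\bigl(g(\cA)\bigr).
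\end{equation}
\end{lemma}

\begin{proof}
Rescale so that $\mu=1$. Write $\pi=e^{-V}\varphi$ and $g=e^{-R}\varphi$. Then
$V$ and $\frac k2|x|^2-R$ are convex, and $R$ is locally Lipschitz. Put
$\eta=g(\cA)$ and $\ell=\log(1/\eta)$. We may assume $\eta>0$. Until Step 4,
assume that $V$ is as in Lemma~\ref{lem:motion}, fix $f$ as there, and take
the corresponding $\dot J$. Functions are evaluated at $X_1$.

\medskip\noindent\textbf{Step 1 (The two fluxes agree).}
Differentiating \eqref{eq:girs} at $\tau=0$ gives
\begin{equation}\label{eq:ibp}
\E[\nabla F\cdot J]=\E[F\,I]
\end{equation}
for compactly supported Lipschitz $F\ge0$. We apply this to
$F=\min(e^{-V},\lambda e^{-R})$. Almost everywhere, $\nabla F=-F\nabla V$ on
$\cA^c$ and $\nabla F=-F\nabla R$ on $\cA$.

To justify this choice by smooth cutoffs, we check integrability. First,
$F\le e^{-V}\in L^2(\varphi)$, so $F$ and $FI$ are integrable. Second,
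\[
|\nabla F|\,\varphi\le\pi\,(|\nabla V|+|x|)+\lambda g\,|\nabla\log g| .
\]
The last term is integrable, as one sees by integrating
$g(x\pm e_i)\ge g(x)\exp\bigl(\pm\partial_i\log g(x)-\frac{1+k}2\bigr)$.

Put $D=I+\nabla R\cdot J$. By Lemma~\ref{lem:motion}, identity \eqref{eq:ibp}
reads
\[
\E\bigl[e^{-V}\mathbf 1_{\cA^c}\bar f\,\bigr]
+\lambda\,\E\bigl[e^{-R}\mathbf 1_\cA D\bigr]=0 .
\]
In terms of the probability measure
$\mathbb Q=\eta^{-1}e^{-R}\mathbf 1_\cA\,\mathbb W$, this says
\begin{equation}\label{eq:agree}
\Cov_\pi(\mathbf 1_\cA,f)=\lambda\eta\,\E_{\mathbb Q}D .
\end{equation}

\medskip\noindent\textbf{Step 2 (The proposal flux is small).}
Since $|J|\le1$, almost surely
$R(X_1-\tau J)\le R-\tau\nabla R\cdot J+k\tau^2/2$. Apply \eqref{eq:girs} to
$e^{-R}$ with parameter $-\tau$, and discard the paths that end outside $\cA$.
We obtain
\[
1\ge\int g\ge\eta\,\E_{\mathbb Q}
\exp\bigl(\tau D-\tfrac{\tau^2}2(\mathcal E+k)\bigr).
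\]
By Jensen's inequality,
$\tau\,\E_{\mathbb Q}D-\frac{\tau^2}2(\E_{\mathbb Q}\mathcal E+k)\le\ell$ for
every real $\tau$. Hence
\begin{equation}\label{eq:small}
(\E_{\mathbb Q}D)^2\le2\ell\,(\E_{\mathbb Q}\mathcal E+k).
\end{equation}

\medskip\noindent\textbf{Step 3 (The target controls the energy).}
On $\cA$ we have $\lambda e^{-R}\le e^{-V}$, so
$\lambda\eta\,\E_{\mathbb Q}\mathcal E\le\E[e^{-V}\mathcal E]\le\Var_\pi f$.
With \eqref{eq:agree} and \eqref{eq:small}, this gives
\[
\Cov_\pi(\mathbf 1_\cA,f)^2\le2\ell\lambda\eta\,(\Var_\pi f+k\lambda\eta).
\]
Let $f\to\mathbf 1_\cA$ in $L^2(\pi)$. Then $v=\pi(\cA)\pi(\cA^c)$ satisfies
$v^2\le2\ell\lambda\eta\,v+2k\ell(\lambda\eta)^2$. It follows that
$v\le\lambda\eta\,(2\ell+\sqrt{2k\ell})$, which is \eqref{eq:flux}.

\medskip\noindent\textbf{Step 4 (General $V$).}
After a change on a null set, $V$ is lower semicontinuous. For large $j$, the
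functions $\inf_y\{V(y)+j|x-y|\}$ are convex, Lipschitz and bounded below by a
fixed affine function. They increase to $V$. Mollify the $j$th one with uniform
error at most $1/j$, and normalise. This gives densities $\pi_j$ of the type
already treated, with $\pi_j\to\pi$ almost everywhere and in $L^1$.

For all but countably many $\lambda>0$, the set $\{\pi=\lambda g\}$ is null,
and \eqref{eq:flux} passes to the limit. Both sides of \eqref{eq:flux} are
right-continuous in $\lambda$, so it holds for every $\lambda$.
\end{proof}

\subsection{Leakage lemma}

A general log-concave target has no known scale. The next lemma takes its scale
from the set $S$ itself.

\begin{lemma}[Concentrated sets leak]\label{lem:leak}
Let $\pi$ be log-concave, let $\pi(S)>0$, and let $Y=X+\sqrt s\,\xi$ with
$X\sim\pi(\cdot\mid S)$. Suppose that for every $1$-Lipschitz $u$ there is an
interval of length $2r$ that contains $u(Y)$ with probability at least
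$1-\vartheta$. Then
\[
\Bigl(1-\frac{81}{64}\vartheta\Bigr)\pi(S)\,\pi(S^c)
\le\Bigl(2+\frac{6r}{\sqrt s}\Bigr)\varepsilon_s(S).
\]
\end{lemma}

\begin{proof}
Integrals without a displayed measure are against $\pi_s$. Put
$G(y)=\pi^y(S)$, $m=\pi(S)=\int G$, $v=m(1-m)$ and
$\varepsilon=\varepsilon_s(S)=\int G(1-G)$. The density of $Y$ is $G\pi_s/m$.
As in Step 2 of Lemma~\ref{lem:motion}, $|\nabla G|\le1/(2\sqrt s)$.

\medskip\noindent\textbf{Step 1 (A smooth cut).}
Let $\Psi=3G^2-2G^3$ and $m'=\int\Psi$. Then
\[
\int|\nabla\Psi|\le\frac{3\varepsilon}{\sqrt s},\quad
|\Psi-G|\le G(1-G),\quad
\Psi\le\tfrac98G,\quad 1-\Psi\le\tfrac98(1-G).
\]
Since $0\le G\le1$ and $\Var_{\pi_s}G=v-\varepsilon$,
\begin{equation}\label{eq:cut1}
\int(\Psi-m')_+\ge\int(\Psi-m')\,G
=\Var_{\pi_s}G+\int(\Psi-G)(G-m)\ge v-2\varepsilon .
\end{equation}
We also have the pointwise bound
\begin{equation}\label{eq:cut2}
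(\Psi-m')_+\le(1-m')\Psi\le\tfrac{81}{64}(1-m)\,G .
\end{equation}

\medskip\noindent\textbf{Step 2 (Needles).}
Apply Theorem~\ref{thm:needle} to $\pi_s$ and $\Psi-m'$, and let $u$ be the
resulting function. Needles that are point masses have $\Psi=m'$. On any other
needle, let $p$ and $\mathsf F$ be the density and the distribution function in
the parameter $u$. Then
\[
\Psi(z)-m'=\int_{t<z}\Psi'(t)\,\mathsf F(t)\,dt
-\int_{t>z}\Psi'(t)\,(1-\mathsf F(t))\,dt .
\]
By log-concavity, $p/\mathsf F$ is nonincreasing and $p/(1-\mathsf F)$ is
nondecreasing. So $p(z)\mathsf F(t)\le p(t)$ for $t<z$, and
$p(z)(1-\mathsf F(t))\le p(t)$ for $t>z$. Therefore
\[
p(z)\,|\Psi(z)-m'|\le\int|\Psi'(t)|\,p(t)\,dt\qquad\text{for every }z .
\]
Let $\mathcal I$ be the interval that the hypothesis provides for $u$.
Integrate over $z\in\mathcal I$ and then over the needles. This gives
\[
\int_{\{u\in\mathcal I\}}(\Psi-m')_+\le2r\int|\nabla\Psi|
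\le\frac{6r\varepsilon}{\sqrt s}.
\]
By \eqref{eq:cut2}, the integral over $\{u\notin\mathcal I\}$ is at most
$\frac{81}{64}\vartheta v$. Comparing with \eqref{eq:cut1} finishes the proof.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Transfer of mass]\label{thm:main}
Suppose Assumption~\ref{asm:target} holds. Let $\lambda,\beta,\sigma>0$ and
$0<\eta\le1/e$. Suppose that, with $q$-probability at least $1-\eta$, a point
$x$ is $(\beta,\sigma)$-regular and has $w(x)\le\lambda$. Then
\begin{equation}\label{eq:main}
\boxed{\;\gamma(\lambda)\,\pi(w>\lambda)\;\le\;
K(\beta,\sigma)\,\eta\log\frac1\eta\;}
\end{equation}
\end{theorem}

\begin{proof}
Dividing $w$ and $\lambda$ by $Z$, we may assume $w=\pi/q$. Put
$\ell=\log(1/\eta)\ge1$.

\medskip\noindent\textbf{Step 1 (A regular minorant).}
Let $\cG$ be the closed set of $(\beta,\sigma)$-regular points. Define
$\log g(x')$ as the supremum over $x\in\cG$ of the right side of
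\eqref{eq:reg1}. Then $0<g\le q$, $g=q$ on $\cG$, and
$\log g+\frac\beta2|x|^2$ is convex.

Put $\cA=\{\pi>\lambda g\}$, $S=\cA^c$ and $m=\pi(S)$. We have
$\{w>\lambda\}\subseteq\cA\subseteq\{w>\lambda\}\cup\cG^c$. Hence
\begin{equation}\label{eq:basic}
g(\cA)\le q(\cA)\le\eta,\qquad \gamma(\lambda)\le\frac m\lambda+\eta,
\end{equation}
and it suffices to bound $\gamma(\lambda)\pi(\cA)$.

\medskip\noindent\textbf{Step 2 (Case (b)).}
Lemma~\ref{lem:flux} applies with $k=\beta/\mu$. By \eqref{eq:basic},
\[
\gamma(\lambda)\pi(\cA)\le\Theta_k(\eta)+\eta
\le\bigl(3+\sqrt{2\beta/\mu}\bigr)\eta\ell .
\]

\medskip\noindent\textbf{Step 3 (The leakage is small).}
Suppose $U+\frac\rho2|x|^2$ is convex, with $\rho\ge0$ and $\rho s<1$. Define
$g_s$ and $g^y$ in the same way as $\pi_s$ and $\pi^y$. Then $\pi^y$ is
$(1/s-\rho)$-strongly log-concave, and $\log g^y+\frac{\beta+1/s}2|x|^2$ is
convex. Moreover $\cA=\{\pi^y>\lambda_yg^y\}$, where
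$\lambda_y=\lambda g_s(y)/\pi_s(y)$. With $k=(\beta+\rho)/(1/s-\rho)$,
Lemma~\ref{lem:flux} gives
\[
\pi_s(y)\,\pi^y(\cA)\,\pi^y(S)\le\lambda\,g_s(y)\,\Theta_k\bigl(g^y(\cA)\bigr).
\]
Now $\int g_s\le1$ and $\int g_s(y)g^y(\cA)\,dy=g(\cA)\le\eta$. Since
$\Theta_k$ is concave and vanishes at $0$, Jensen's inequality yields
\begin{equation}\label{eq:leaksmall}
\varepsilon_s(S)\le\lambda\,\Theta_k(\eta).
\end{equation}

\medskip\noindent\textbf{Step 4 (Case (c)).}
Replace both $\beta$ and $\rho$ by their maximum, and take $s=1/(2\beta)$. Then
$k=2$ and $\Theta_2(\eta)\le4\eta\ell$. By \eqref{eq:poinc} and
\eqref{eq:leaksmall}, $m\,\pi(\cA)\le4(1+2\beta C_P)\lambda\eta\ell$. With
\eqref{eq:basic}, this gives \eqref{eq:main}.

\medskip\noindent\textbf{Step 5 (Case (a)).}
Take $\rho=0$ and $s=2\ell/\beta$. Then $k=2\ell$, so
$\varepsilon_s(S)\le4\lambda\eta\ell$. If $\gamma(\lambda)\le101\eta$, there is
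nothing to prove, because $K\ge104$. Otherwise \eqref{eq:basic} gives
\[
m/\lambda\ge100\eta,\qquad\gamma(\lambda)\le1.01\,m/\lambda .
\]
Since $\pi\le\lambda q$ on $S$, it follows that
$\pi(\cdot\mid S)\le q/(100\eta)$.

We verify the hypothesis of Lemma~\ref{lem:leak}. Let $u$ be $1$-Lipschitz.
Then $\bar u(x)=\E u(x+\sqrt s\,\xi)$ is also $1$-Lipschitz. By
\eqref{eq:reg2}, $\bar u\circ T^{-1}$ is $\sigma$-Lipschitz on $T(\cG)$. Extend
it to a $\sigma$-Lipschitz function on $\R^d$, with Gaussian mean $u_0$.
Gaussian concentration gives
\[
q\bigl(|\bar u-u_0|>\sigma\sqrt{2\ell}\bigr)\le q(\cG^c)+2e^{-\ell}\le3\eta .
\]
Under $\pi(\cdot\mid S)$, this event has probability at most $0.03$. Given $X$,
the event $|u(Y)-\bar u(X)|>3\sqrt s$ has probability at most
$2e^{-9/2}<0.023$.

So Lemma~\ref{lem:leak} applies with $\vartheta=0.053$ and
$r=\sigma\sqrt{2\ell}+3\sqrt s=(\sigma\sqrt\beta+3)\sqrt s$. It gives
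\[
0.9329\;m\,\pi(\cA)\le(20+6\sigma\sqrt\beta)\cdot4\lambda\eta\ell .
\]
Hence $\gamma(\lambda)\pi(\cA)\le(87+26\sigma\sqrt\beta)\,\eta\ell\le K\eta\ell$.
\end{proof}

\begin{remark}[Sources of the method]
Stochastic proofs of convexity inequalities go back to \citet{Borell}; see also
\citet{Lehec}. Identity \eqref{eq:ibp} is the integration by parts of
\citet{Bismut}. The equation for $J$ is the linearised F\"ollmer flow, whose
contraction is studied by \citet{MS}. Combining a Girsanov perturbation with
semi-log-convexity is an idea of \citet{EL}. The deduction of isoperimetry from
concentration in Lemma~\ref{lem:leak} follows \citet{Milman} and
\citet{Klartag}, here with concentration assumed only on $S$.

When $q$ is Gaussian and $\log w$ is itself concave, the inequality of
\citet{Ehrhard} already controls the upper tail of the weights; see
\citet{PV}. A fitted proposal rarely has concave $\log w$, and the set $\cA$
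above need not be convex or connected. We know of no earlier form of
Lemma~\ref{lem:flux} or Theorem~\ref{thm:main}.
\end{remark}

\subsection{Spectral gap and evidence bounds}

Fix the flow before drawing the certification sample. Let $\beta(\cdot)$ and
$\sigma(\cdot)$ be measurable functions such that every $x$ is
$(\beta(x),\sigma(x))$-regular. Theorem~\ref{thm:flow}(i) provides such
functions for RealNVP.

Let $\delta\in(0,1)$, $a=\log(5/\delta)$ and $n\ge9a$. Draw $X_1,\dots,X_n$
independently from $q$, and compute
\begin{gather*}
\hat\lambda=\max_iw(X_i),\qquad
\hat K=K\bigl(\max_i\beta(X_i),\max_i\sigma(X_i)\bigr),\qquad
\Sigma=\frac1{Q_n}-1,\qquad\eta=\frac{3a}n,\\
\gamma^*=\frac{\Sigma-\sqrt{2a\Sigma}}{n-1},\qquad
\gamma^+=\frac{\Sigma+\sqrt{2a\Sigma}+3a}{n-1},\qquad
\alpha^*=\frac{\hat K\,\eta\log(1/\eta)}{\gamma^*}.
\end{gather*}
If all weights vanish, set $Q_n=1$. If $\gamma^*\le0$, set $\alpha^*=\infty$.
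The \emph{core} is $\cC=\{w\le\hat\lambda\}$.

\begin{theorem}[Largest-weight certificate]\label{thm:cert}
Suppose Assumption~\ref{asm:target} holds. With probability at least
$1-\delta$, either $\alpha^*\ge1$ or all of the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $\pi(\cC)\ge1-\alpha^*$.
\item $\mathrm{gap}(\cC)\ge\gamma^*$.
\item $\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\le\alpha^*+(1-\gamma^*)^t$ for all
$t$ and all $x\in\cC$ with $w(x)>0$.
\item $\hat\lambda\gamma^*\le Z\le\hat\lambda\gamma^+/(1-\alpha^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1 (Proposal mass).}
This is the tolerance argument of \citet{Wilks}. On an enlarged probability
space, write $w(X_i)=\psi(V_i)$, where $\psi$ is the quantile function of $w$
under $q$ and the $V_i$ are independent uniforms. Let $V=\max_iV_i$. Then
$q(w>\hat\lambda)\le1-V$, and $1-V\le a/n$ except with probability $e^{-a}$.

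The same argument applies to $\beta(\cdot)$ and to $\sigma(\cdot)$. So, except
with probability $3e^{-a}$, the hypothesis of Theorem~\ref{thm:main} holds with
the three sample maxima and $\eta=3a/n\le1/3$.

\medskip\noindent\textbf{Step 2 (Truncated mean).}
Suppose $\hat\lambda>0$. Given $V$, the other $V_i$ are independent and uniform
on $[0,V]$. So $\Sigma$ is a sum of $n-1$ independent variables in $[0,1]$,
each with mean $\omega=(V\hat\lambda)^{-1}\int_0^V\psi$. Put
$\bar\Sigma=(n-1)\omega$. By the Chernoff bounds, except with probability
$2e^{-a}$,
\[
\Sigma-\sqrt{2a\Sigma}\le\bar\Sigma\le\Sigma+\sqrt{2a\bar\Sigma}.
\]
The second inequality implies $\bar\Sigma\le\Sigma+\sqrt{2a\Sigma}+2a$. Since
$\gamma(\hat\lambda)=V\omega+1-V$,
\[
\gamma^*\le\omega\le\gamma(\hat\lambda)\le\omega+a/n\le\gamma^+ .
\]

\medskip\noindent\textbf{Step 3 (Conclusions).}
The failure probabilities add up to $5e^{-a}=\delta$. Theorem~\ref{thm:main}
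gives (i), and Lemma~\ref{lem:tv} then gives (iii). Any mass of $\cC$ above the
quantile level $V$ has weight exactly $\hat\lambda$. So
$\E_q[w\mid\cC]\ge\hat\lambda\omega$, and \eqref{eq:gap} gives (ii). Finally,
$Z\pi(\cC)\le\E_q\min(w,\hat\lambda)=\hat\lambda\gamma(\hat\lambda)\le Z$,
which gives (iv).
\end{proof}

\begin{corollary}[The Chatterjee--Diaconis diagnostic]\label{cor:cd}
Under Assumption~\ref{asm:target}, with probability at least $1-\delta$,
\begin{equation}\label{eq:cd}
\pi(w>\hat\lambda)\le7\hat K\log(5/\delta)\,Q_n\log n .
\end{equation}
On the same event, if the right side is at most $1/2$, the estimate
$\hat Z=\frac1n\sum_iw(X_i)$ satisfies
\[
|Z/\hat Z-1|\le C\bigl(\sqrt{aQ_n}+\hat Ka\,Q_n\log n\bigr),
\]
where $C$ is a universal constant.
\end{corollary}

\begin{proof}
If $\Sigma<8a$, then $Q_n>1/(9a)$ and the right side of \eqref{eq:cd} exceeds
$1$. Otherwise $\gamma^*\ge\Sigma/(2n)\ge4/(9nQ_n)$, so
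$\alpha^*\le\frac{27}4\hat KaQ_n\log n$. The second claim follows from (iv),
because $\hat Z=\hat\lambda(\Sigma+1)/n$.
\end{proof}

Other familiar statistics inherit the guarantee. The effective sample size
$\mathrm{ESS}=(\sum_iw(X_i))^2/\sum_iw(X_i)^2$ satisfies
$Q_n\le\mathrm{ESS}^{-1/2}$. The oscillation $\widehat\osc_n$ of $\log w$ over
the proposal draws satisfies $Q_n\le e^{\widehat\osc_n}/n$. So the observed
oscillation certifies the sampler with no covering correction.

The next result shows that a good flow does obtain a certificate.

\begin{corollary}[Polylogarithmic sample size]\label{cor:polylog}
Fix $L,H,c,b$ as in Theorem~\ref{thm:flow}. There is a constant $C$, depending
only on these four numbers, with the following property. Let $\pi$ be
log-concave with $\pi\le Wq$, let $\alpha\in(0,1)$, and let
\[
n\ge C\,\frac W\alpha\,\log^C\frac{3dNW}{\alpha\delta}.
\]
With probability at least $1-\delta$, the certificate returns
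$\gamma^*\ge1/(5W)$ and $\alpha^*\le\alpha$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:flow}(ii) with $\zeta=\delta/(4n)$. Except with
probability $\delta/2$, it bounds $\hat K$ by a fixed polynomial in
$\log(3dNn/\delta)$. By Chernoff's bound, $\sum_iw(X_i)\ge nZ/2$ except with
probability $e^{-n/(8W)}\le\delta/2$. Then $Q_n\le2W/n$, and the estimates in
the proof of Corollary~\ref{cor:cd} apply.
\end{proof}

The certificate is not told $W$, and its validity does not depend on $W$ being
finite. If only $\E_qw^2<\infty$, then $Q_n=O_P(n^{-1/2})$, so for these flows
$\alpha^*$ still tends to zero in probability.

\begin{remark}[Other a posteriori bounds]
Bidirectional Monte Carlo bounds $Z$ from above using an exact target sample
\citep{Grosse}. The error bounds of \citet{Huggins} involve moments of $w$
under $q$, and Monte Carlo estimates of these moments can miss unseen mass.
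Pareto smoothing \citep{Vehtari} fits a parametric model to the tail of the
weights. The mixing bound of \citet{Grenioux} for strongly log-concave targets
assumes a Lipschitz bound on $\log w$ over a ball. Theorem~\ref{thm:cert} needs
none of these inputs.
\end{remark}

\subsection{Numerical evaluation}

Weights and log-concavity are invariant under an affine change of variables. So
every nondegenerate Gaussian proposal may be treated as having
$\beta=\sigma=1$, which gives $K=130$. This covers affine flows, Laplace
approximations and Gaussian variational inference.

Take $\delta=0.05$ and $n=10^7$, and suppose the largest weight is at most four
times the average weight. Then $\eta\approx1.38\times10^{-6}$, and
\[
\gamma^*\ge0.249,\qquad\alpha^*\le0.0098 .
\]
This certifies a gap of $0.249$ on a set holding $99\%$ of the target. The
numbers are the same for every log-concave target in every dimension.

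\section{Sharpness of the Certificate}\label{sec:sharp}

Corollary~\ref{cor:cd} becomes informative when $KQ_n\log n$ falls below a
constant. No rule based on the same data can relax this condition by more than
a constant factor.

\begin{proposition}[The threshold is optimal]\label{prop:sharp}
Let $n$ be sufficiently large, and let $1\le\kappa\le n^{1/4}$. There are a
flow on $\R$ for which every point is $(8,\kappa)$-regular, a family of
log-concave targets $\pi_R$, and an event of probability at least $2/3$, such
that on this event:
\begin{enumerate}[label=(\roman*),nosep]
\item the observed weights do not depend on $R$;
\item $Q_n\le16/(\kappa\log n)$;
\item $\pi_R(w>\hat\lambda)\to1$ and $Z_R\to\infty$ as $R\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1 (The flow).}
Let $T(x)=x/\kappa+\log(1+e^x)$. Then $1/\kappa\le T'\le2$,
$|T'''|\le T''\le T'$ and $TT''\le2$. Hence
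\[
-(\log q)''=T'^2+TT''-T'''/T'+(T''/T')^2\le8,
\]
and every point is $(8,\kappa)$-regular.

\medskip\noindent\textbf{Step 2 (The targets).}
Put $z_0=\sqrt{\log n}$, and let $z_1\ge z_0$ have Gaussian upper tail
$1/(4n)$. Put $x_0=T^{-1}(-z_0)\le-\kappa z_0$ and $x_1=T^{-1}(z_1)>0$. For
$R\ge x_1$, let $e^{-U}=\mathbf 1_{[x_0,R]}$. With probability at least $3/4$,
no draw exceeds $x_1$, and then (i) holds.

\medskip\noindent\textbf{Step 3 (The weights).}
On $[x_0,0]$ we have $q\ge\varphi(z_0)/\kappa\ge n^{-3/4}/3$. On $[0,x_1]$ we
have $q\ge\varphi(z_1)/2\ge z_1/(8n)$. So, for large $n$, $w\le8n/z_0$ on
$(-\infty,x_1]$.

The sum $\sum_iw(X_i)\mathbf 1\{X_i\le x_1\}$ has mean
$n(x_1-x_0)\ge n\kappa z_0$. Its variance is at most $8n/z_0$ times its mean.
By Chebyshev's inequality, it exceeds half its mean except with probability
$32/(\kappa\log n)$. This gives (ii). The set $\{1/q\le8n/z_0\}$ is bounded and
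does not depend on $R$, which gives (iii).
\end{proof}

Taking products with standard Gaussians gives the same example in every
dimension. With $\kappa=1$, it shows that $Q_n\to0$ alone does not imply
convergence.

\section{Discussion}\label{sec:disc}

\paragraph{Summary of contributions.}
For a log-concave target and a regular proposal, a core with a useful gap and
enough proposal mass must also carry the target. This turns the largest
importance weight into a certificate for the sampler and for the evidence. The
certificate contains no stiffness parameter of the target, and the dimension
enters only through the regularity of the flow.

\paragraph{When do the bounds work?}
Among the targets of \citet{HuA}, the logistic regression and the
linear-Gaussian shear building satisfy Assumption~\ref{asm:target}(a) and (b).
The Gaussian mixture satisfies (c) with $\rho=8$ and a finite $C_P$. The
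certificate is valid for any flow on these targets, and it is informative when
the flow fits well enough to make $KQ_n\log n$ small. Some hypothesis on the
target is unavoidable, since a distant mode can be added without changing any
observed weight.

\paragraph{Limitations.}
The constant of Theorem~\ref{thm:flow} is a product of layerwise bounds, so it
grows exponentially with depth. It enters the sample size polynomially rather
than the exponent of the gap, but for a six-layer flow it is still too large
for practical use. The numerical example concerns Gaussian proposals, and we
report no experiments. The banana and funnel targets do not satisfy
Assumption~\ref{asm:target} in their original coordinates. Finally, the
certified gap is that of the core; by the construction in
Proposition~\ref{prop:hpd}, a small exceptional set is unavoidable.

\paragraph{Future directions.}
Any sharper way to verify \eqref{eq:reg1} and \eqref{eq:reg2} at a single point
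improves the certificate directly, and this is the natural route to practical
constants for deep flows. It would also be useful to have an analogue of
Lemma~\ref{lem:flux} for the path weights of annealed importance sampling and
diffusion samplers.

\end{document}
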